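# What It Costs to Avoid Both the Weak Repugnant and Weak Sadistic Conclusions under Minimal Equity

Claude

*Autonomous unpublished manuscript*

## Abstract

The weak repugnant conclusion arises when, at some fixed level of well-being, a large enough population beats any given happy population. The weak sadistic conclusion arises when adding the worse of two groups to a society is better than adding the better one. This paper determines the price of avoiding both for social welfare orderings that are anonymous, minimally equitable, and minimally increasing. Suppose the weak sadistic conclusion is excluded merely for added groups of one or two individuals. Then the weak repugnant conclusion is avoided if and only if any gain to one existing individual is at least as good as creating any number of lives of any quality. Under strong Pareto, every addition must then be strictly bad, which refutes a possibility theorem of Sakamoto (2025). Under extended continuity, I characterize all such orderings that meet the two-person requirement. They are either lexicographic in population size or generalized utilitarian between thresholds, and they avoid the weak sadistic conclusion for groups of every size. The characterization identifies exactly which of them avoid the other undesirable conclusions.

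# 1. Introduction

Ever since Parfit (1984), attempts to escape the repugnant conclusion have run into other unwelcome implications. Consider the profiles

$$u=\underbrace{(10,\ldots,10)}_{10\text{ individuals}},\qquad v=\underbrace{(2,\ldots,2)}_{91\text{ individuals}}.$$

Critical-level utilitarianism with a critical level of 1 prefers $v$ to $u$. Indeed, it prefers a large enough population at level 2 to any given population. This is the *weak repugnant conclusion* (see Greaves 2017).

Averagism escapes this conclusion but has another defect. It ranks the one-person profile $(10)$ above the two-person profile $(9,9)$. Yet when these groups are added to an individual at level 0, it ranks $(0,9,9)$ above $(0,10)$. Sakamoto (2025) calls such a reversal the *weak sadistic conclusion*, after the sadistic conclusion of Arrhenius (2000).

Sakamoto proves that no continuous, strongly Paretian, and equitable ordering with a critical level avoids both weak conclusions (his Theorem 6). He describes three ways out. His Theorem 5 asserts that it suffices to drop continuity. His Theorem 7 drops critical levels and always prefers the smaller population. He also remarks that maximin survives if strong Pareto is relaxed to weak Pareto. This paper asks how far the impossibility can be strengthened and how much room these exits leave.

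There are three contributions, all for anonymous, minimally equitable, and minimally increasing orderings.

First, I find the exact price of avoiding both weak conclusions, without continuity. Existing individuals must have absolute priority over new ones, even if reversals are excluded only for added groups of at most two individuals (Theorem 1). With strong Pareto, every new life must be strictly bad, so Sakamoto's Theorem 5 is false (Theorem 2). Neither result holds if "two" is replaced by "one."

Second, I characterize all continuous orderings that satisfy the two-person requirement, without assuming a Pareto principle or a critical level (Theorem 3).

Third, I identify the members of this class that avoid the remaining conclusions (Theorem 4). Maximin turns out to be the extreme member of a large family. Another member avoids all four conclusions and is strongly Paretian among positive profiles and among negative profiles.

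The closest earlier results are these. Full independence, strong Pareto, continuity, and a critical level lead to critical-level generalized utilitarianism (Blackorby and Donaldson 1984; Blackorby et al. 2005). Cato and Harada (2023) derive a weak form of the repugnant conclusion from avoidance of the original sadistic conclusion and two further properties. Segal and Sobel (2002) study weakened separability for a fixed number of individuals. Thresholds appear in Bossert et al. (2023) and Nakada and Sakamoto (2024), where continuity is relaxed. Here continuity holds at the thresholds, and strong Pareto fails instead.

Mathematically, the closest work is Fodor and Marichal's (1997) description of decomposable means that are not strictly increasing, which parallels the ordinal sums of Mostert and Shields (1957). My Lemma 3, on populations of equal size, is essentially the equitable case of their result, and I include a direct proof. The new parts of Theorem 3 are the reduction to two-person additions and the determination of all comparisons across population sizes.

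Section 2 sets out the axioms, Section 3 proves the results, and Section 4 discusses what remains open.

# 2. Basic Definitions and Axioms

A profile is an element of $U=\bigcup_{n\ge1}\mathbb R^n$. The sets of profiles with only positive and only negative entries are $U_{++}$ and $U_{--}$. A profile $u$ has size $|u|$ and mean $\bar u$. I write $(u,v)$ for concatenation and $k*u$ for $k$ copies of a profile or number. For profiles of equal size, $u\geqq v$ means $u_i\ge v_i$ for all $i$, $u>v$ means $u\geqq v$ and $u\ne v$, and $u\gg v$ means $u_i>v_i$ for all $i$.

A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on $U$. I call an SWO *basic* if it satisfies the following three axioms.

***Anonymity.*** Every profile is indifferent to each of its permutations.

***Minimal Equity.*** $|u|*\bar u\succcurlyeq u$ for all $u\in U$.

***Minimal Increasing.*** $n*a\succ n*b$ for all $n$ and all $a>b$.

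The next axioms are imposed only where stated.

***Pigou-Dalton Transfer.*** A transfer from a better-off to a worse-off individual that does not reverse their order never makes a profile worse.

***Weak Pareto.*** If $u\gg v$, then $u\succ v$.

***Strong Pareto.*** If $u>v$, then $u\succ v$.

***Extended Continuity.*** For all $u\in U$ and all $m$, the sets $\{v\in\mathbb R^m: v\succcurlyeq u\}$ and $\{v\in\mathbb R^m: u\succcurlyeq v\}$ are closed.

***Weak Existence of Critical Levels.*** $u\sim(u,c)$ for some $u\in U$ and $c\in\mathbb R$.

Pigou-Dalton Transfer implies Minimal Equity, because finitely many transfers bring everyone to the mean. Either Pareto axiom implies Minimal Increasing.

The four avoidance conditions are those of Sakamoto (2025).

***Avoidance of the Repugnant Conclusion.*** There are $u\in U_{++}$ and $\varepsilon>0$ such that $u\succcurlyeq m*\varepsilon$ for all $m$.

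***Avoidance of the Weak Repugnant Conclusion.*** For every $c>0$, there is $u\in U_{++}$ such that $u\succcurlyeq m*c$ for all $m$.

***Avoidance of the Sadistic Conclusion.*** $(u,v)\succcurlyeq(u,s)$ for all $u\in U$, $v\in U_{++}$, and $s\in U_{--}$.

***Avoidance of the Weak Sadistic Conclusion.*** For all $u,v,s\in U$, if $v\succ s$, then $(u,v)\succcurlyeq(u,s)$.

I will need only a small part of the last condition. The existing population $u$ remains arbitrary, but the added groups are restricted.

***Two-Person Avoidance.*** For all $u,v,s\in U$ with $|v|,|s|\le2$, if $v\succ s$, then $(u,v)\succcurlyeq(u,s)$.

Finally, the following property describes the price to be paid. It says that the smallest gain to one individual is at least as good as creating any population whatever.

***Absolute Priority of Existing Individuals.*** For all $u,u',v\in U$, if $u'>u$, then $u'\succcurlyeq(u,v)$.

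# 3. Possibility and Impossibility Theorems

Write $v\trianglerighteq s$ if $v\succcurlyeq s$ and $(w,v)\succcurlyeq(w,s)$ for every $w\in U$. Write $v\equiv s$ if both $v\trianglerighteq s$ and $s\trianglerighteq v$. For a basic SWO satisfying Two-Person Avoidance, three facts follow directly from the definitions. I use them throughout.

- **(F1)** The relation $\trianglerighteq$ is reflexive, transitive, and unaffected by permutations. If $v\trianglerighteq s$ and $v'\trianglerighteq s'$, then $(v,v')\trianglerighteq(s,s')$.
- **(F2)** If $|v|,|s|\le2$ and $v\succ s$, then $v\trianglerighteq s$. Applying this to one individual at a time, $v\geqq s$ implies $v\trianglerighteq s$ for profiles of any size.
- **(F3)** If $c>\bar u$, then $|u|*c\succ u$.

The first lemma recovers Weak Pareto for two individuals.

**Lemma 1.** *If a basic SWO satisfies Two-Person Avoidance, then $u'\succ u$ for all $u,u'\in\mathbb R^2$ with $u'\gg u$.*

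Proof. I first show that if $z'>z$ and $h>z$, then for all sufficiently large $j$,

$$2^j*z'\ \trianglerighteq\ \big((2^j-1)*z,\ h\big).\tag{1}$$

Put $h_j=z+(2/3)^j(h-z)$. Since $h_{j+1}>(z+h_j)/2$, (F3) and (F2) give $(h_{j+1},h_{j+1})\trianglerighteq(z,h_j)$. Induction yields $2^j*h_j\trianglerighteq((2^j-1)*z,h)$. As $h_j\le z'$ for large $j$, (1) follows.

Now let $u=(a,b)$ with $a\le b$, and suppose $u\succcurlyeq u'$. Then $u\sim u'$ by (F2). The set $\{x:u\succ(x,x)\}$ contains every $x<\min u'$ and no $x\ge b$. Its supremum $t$ therefore satisfies $a<t\le b$. By Minimal Increasing,

$$(y,y)\succ u'\sim u\succ(x,x)\quad\text{whenever }x<t<y.$$

Fix $h>b$. Applying (1) to both coordinates gives a $k$ with $(k+1)*u'\trianglerighteq(k*u,h,h)$. For all $x<t<y$,

$$\big(a,(2k+2)*y\big)\trianglerighteq\big(a,(k+1)*u'\big)\trianglerighteq(a,k*u,h,h)\trianglerighteq\big((k+1)*u,h\big)\trianglerighteq(2k+3)*x.$$

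By (F3), $a+(2k+2)y\ge(2k+3)x$. Letting $x$ and $y$ tend to $t$ gives $a\ge t$, a contradiction. ∎

**Theorem 1.** *For a basic SWO satisfying Two-Person Avoidance, the following are equivalent:*

1. *Avoidance of the Weak Repugnant Conclusion;*
2. *Absolute Priority of Existing Individuals;*
3. *$(a)\succ m*b$ for all $m$ and all $a>b$.*

Proof. Assume statement 1. I claim that

$$(x')\succ(x,y)\quad\text{for all }x'>x\text{ and all }y.\tag{2}$$

Suppose instead that $(x,y)\succcurlyeq(x')$, and take $x''$ with $x<x''<x'$. Then $(x,y)\trianglerighteq(x'')$. If $(h)\succ(h+\delta,y)$ for some $h$ and some $\delta>0$, then

$$(x,h)\trianglerighteq(x,y,h+\delta)\trianglerighteq(x'',h+\delta),$$

contrary to Lemma 1. Hence $(h+\delta,y)\succcurlyeq(h)$ for all $h$ and all $\delta>0$. It follows that $(h+\delta,y)\succcurlyeq(h+\delta/2)\succ(h)$, so $(h+\delta,y)\trianglerighteq(h)$.

Take any $c>\max\{y,0\}$ and $0<\delta<c-y$. For every $w\in\mathbb R^n$, applying the last relation $k$ times gives

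$$(w_1+k\delta,w_2,\ldots,w_n,\ k*y)\succcurlyeq w.$$

The usual mere addition argument (Parfit 1984; Ng 1989) now applies. The mean of the left side tends to $y+\delta<c$, so $(n+k)*c\succ w$ for large $k$. This contradicts statement 1 and proves (2).

Let $u'>u$, say with $u'_1>u_1$, and let $v\in\mathbb R^m$. Choose $u'_1=x_0>x_1>\cdots>x_m=u_1$. By (2), $(x_{j-1})\trianglerighteq(x_j,v_j)$ for each $j$. Thus $(u'_1)\trianglerighteq(u_1,v)$, and so $u'\trianglerighteq(u,v)$. This is statement 2.

Statement 2 and Minimal Increasing give $(a)\succ((a+b)/2)\succcurlyeq m*b$, which is statement 3. Statement 3 gives $(c+1)\succ m*c$ for all $m$, which implies statement 1. ∎

With Strong Pareto, the price is higher still.

**Theorem 2.** *A basic SWO satisfying Two-Person Avoidance and Strong Pareto avoids the weak repugnant conclusion if and only if $u\succ(u,v)$ for all $u,v\in U$. In particular, no SWO satisfies Anonymity, Minimal Equity, Strong Pareto, Two-Person Avoidance, Avoidance of the Weak Repugnant Conclusion, and Weak Existence of Critical Levels.*

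Proof. If every addition is strictly bad, then $(c)\succcurlyeq m*c$ for all $m$ and $c$, so the weak repugnant conclusion is avoided.

Conversely, assume that it is avoided, and suppose $(x,y)\succcurlyeq(x)$ for some $x,y$. By Strong Pareto and (F2), $(x,y+1)\trianglerighteq(x)$. Together with Theorem 1, this gives

$$(x,y+2)\succcurlyeq(x,y+1,y+3)\succcurlyeq(x,y+3),$$

contrary to Strong Pareto. Hence $(x)\succ(x,y)$, and so $(x)\trianglerighteq(x,y)$, for all $x,y$. Given $u$ and $v$, choose $v'>v$ and add its members one at a time. Then $u\succcurlyeq(u,v')\succ(u,v)$. ∎

For anonymous SWOs, Theorem 2 removes continuity from Sakamoto's Theorem 6 and restricts its avoidance requirement to groups of at most two.

It also shows that his Theorem 5 cannot hold. That theorem asserts the compatibility of Anonymity, Pigou-Dalton Transfer, Strong Pareto, Weak Existence of Critical Levels, and avoidance of both weak conclusions. His example applies leximin after padding the shorter profile with copies of its maximum. It ranks $(1,2)$ above $(1)$, but it ranks $(3,1)$ above $(3,1,2)$, which is a weak sadistic reversal. By Theorem 2, no other example can take its place.

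The number two is the smallest possible in both theorems. Averagism is basic, continuous, and strongly Paretian, has critical levels, and avoids the weak repugnant conclusion. It also avoids the weak sadistic conclusion whenever $|v|=|s|$, and in particular for one-person additions. Yet it ranks $(0,10)$ above $(1)$.

I now turn to the continuous orderings that remain available. Let $C\subseteq\mathbb R$ be a closed, possibly empty, set of *thresholds*. Call the components $I=(a,b)$ of $\mathbb R\setminus C$ *bands*, where $-\infty\le a<b\le\infty$. A *generator* for $I$ is a strictly increasing concave function $g_I:I\to\mathbb R$ such that

$$\lim_{x\downarrow a}g_I(x)=-\infty,\qquad\text{and}\qquad\lim_{x\uparrow b}g_I(x)=0\ \text{ if }b<\infty.$$

If $b<\infty$, set $g_I(x)=0$ for $x\ge b$. Then $g_I$ is continuous, nondecreasing, and concave on $(a,\infty)$. Write $G_I(u)=\sum_i g_I(u_i)$.

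The bands and the individual points of $C$ partition $\mathbb R$ into ordered *cells*. The cell of a profile $u$ is the cell containing $\min u$.

***Piecewise Utilitarian SWO.*** Fix $C$ and a generator for each band. Of two profiles with different cells, the one with the higher cell is better. Two profiles whose cell is the same threshold are indifferent. Two profiles whose cell is the same band $I$ are ranked by $G_I$.

***Size-First SWO.*** Profiles of equal size are ranked by one fixed piecewise utilitarian SWO. For unequal sizes, either the larger population is always better or the smaller is always better.

The case $C=\mathbb R$ is maximin. The case $C=\emptyset$, with a generator that has a zero, is critical-level generalized utilitarianism. The example in Sakamoto's Theorem 7 is size-first.

**Proposition 1.** *Every piecewise utilitarian or size-first SWO satisfies Anonymity, Weak Pareto, Pigou-Dalton Transfer, Extended Continuity, and Avoidance of the Weak Sadistic Conclusion.*

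Proof. Consider a piecewise utilitarian SWO. Anonymity is clear. If everyone gains, then either the cell rises, or it remains the same band $I$ and $G_I$ strictly rises. A Pigou-Dalton transfer does not lower the cell, and within a band it does not lower $G_I$, by concavity.

Let $v\succ s$. The cell of $(u,v)$ is the lower of the cells of $u$ and $v$, so it is at least as high as that of $(u,s)$. It suffices to show that $G_I(v)\ge G_I(s)$ when $(u,v)$ and $(u,s)$ have the same band $I$ as their cell. If $v$ has cell $I$, then so does $s$, and the inequality follows from $v\succ s$. Otherwise $v$ has a higher cell. Then $I$ is bounded above, and $G_I(v)=0\ge G_I(s)$.

For continuity, choose for each band an increasing homeomorphism $\psi_I$ onto $I$, with domain $(-\infty,0)$ if $I$ is bounded above and domain $\mathbb R$ otherwise. Put $V(u)=\min u$ if $\min u\in C$, and $V(u)=\psi_I(G_I(u))$ if $\min u\in I$. Then $V$ represents the SWO, and $V(u)$ lies in the cell of $u$.

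The function $V$ is clearly continuous at $u$ when $\min u\notin C$. Let $u^k\to u$ with $\min u=c\in C$. Passing to subsequences leaves three cases.

- Every $\min u^k$ lies in $C$. Then $V(u^k)=\min u^k\to c$.
- Every $\min u^k$ lies in one band $I=(a,b)$. Then either $c=a$ and $G_I(u^k)\to-\infty$, or $c=b$ and $G_I(u^k)\to0$. In both cases, $V(u^k)\to c$.
- The numbers $\min u^k$ lie in pairwise distinct bands. For each $\varepsilon>0$, these bands eventually meet $(c-\varepsilon,c+\varepsilon)$ and contain neither of its endpoints. They then lie inside it, so $V(u^k)\to c$.

A size-first SWO inherits all these properties for equal sizes. Across sizes, its contour sets are empty or the whole space, and adding a common group preserves the difference in size. ∎

The next four lemmas prepare the converse. **In Lemmas 2–5, the SWO is basic and satisfies Extended Continuity and Two-Person Avoidance.** I use two classical results.

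- *Debreu (1964).* A complete and transitive relation with closed upper and lower contour sets on a second countable space has a continuous real representation.
- *Kolmogorov (1930) and Nagumo (1930); see Marichal (2009, Theorem 3.2).* Let $I$ be a real interval. Suppose $M:\bigcup_n I^n\to I$ is symmetric, continuous, and strictly increasing in each argument, satisfies $M(n*x)=x$, and is unchanged when any sublist $v$ is replaced by $|v|*M(v)$. Then $M(u)=g^{-1}\big(\frac1{|u|}\sum_i g(u_i)\big)$ for some continuous, strictly increasing $g:I\to\mathbb R$.

By the first result, the SWO has a representation $W$ that is continuous on each $\mathbb R^n$. The function $F_n(x)=W(n*x)$ is continuous and strictly increasing, so its range $J_n$ is an open interval. For $u\in\mathbb R^n$, we have $n*\bar u\succcurlyeq u\succcurlyeq n*\min u$. Hence the *representative level* $M(u)=F_n^{-1}(W(u))$ is well defined. It is symmetric, continuous, and nondecreasing, and

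$$\min u\le M(u)\le\bar u.$$

**Lemma 2.** *(a) If $|v|,|s|\le2$ and $v\succcurlyeq s$, then $v\trianglerighteq s$. (b) For every profile, $u\equiv|u|*M(u)$. Consequently, $v\sim s$ implies $v\equiv s$ whenever $|v|=|s|$.*

Proof. Since $W$ is continuous, $\trianglerighteq$ is preserved under limits.

(a) Raising every entry of $v$ by $\varepsilon>0$ makes it strictly better than $s$, by Lemma 1 or Minimal Increasing. Apply (F2) and let $\varepsilon\to0$.

(b) The set $K=\{w\in[\min u,\max u]^{|u|}:w\equiv u\}$ is nonempty and compact. Let $w$ minimize $\sum_i e^{w_i}$ on $K$. Suppose $w_i\ne w_j$, and replace both entries by $t=M(w_i,w_j)$. By (a), the new profile lies in $K$. But

$$2e^t\le2e^{(w_i+w_j)/2}<e^{w_i}+e^{w_j},$$

contrary to minimality. Hence $w$ is constant, so $w=|u|*M(u)$. ∎

**Lemma 3.** *There are a closed set $C$ and generators for its bands such that $M(u)=\min u$ if $\min u\in C$, and $M(u)=g_I^{-1}(G_I(u)/|u|)\in I$ if $\min u$ lies in a band $I$. Hence comparisons between profiles of equal size agree with one piecewise utilitarian SWO.*

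Proof. Define $C=\{x: M(x,y)=x\text{ for some }y>x\}$.

*Step 1: thresholds.* Let $M(x,y)=x$ with $y>x$. Then $(x,y)\equiv(x,x)$, so $(x,k*y)\equiv(k+1)*x$ for every $k$. Given $z>x$, choose $k$ so large that the mean of $(z,k*x)$ is at most $y$. Lemma 2 gives $(k+1)*y\trianglerighteq(z,k*x)$. With $t=M(x,z)$,

$$(k+2)*x\equiv\big(x,(k+1)*y\big)\trianglerighteq(x,z,k*x)\equiv(x,z,k*y)\equiv(t,t,k*y).$$

Thus $\min\{t,y\}\le x$, which forces $t=x$.

So $(x,z)\equiv(x,x)$ for all $x\in C$ and all $z\ge x$. In particular, $C=\{x:M(x,x+1)=x\}$ is closed. If $\min u\in C$, lowering the other entries to $\min u$ one at a time shows that $M(u)=\min u$.

*Step 2: inside a band $I=(a,b)$.* For distinct $x,y\in I$, the number $M(x,y)$ lies strictly between them, by the definition of $C$ and Minimal Equity.

Let $w\in I^n$ and $y\in I$. Put $x_0=M(w)$ and $x_{j+1}=M(x_j,y)$. This sequence is monotone and stays between $x_0$ and $y$. Its limit $\ell$ satisfies $M(\ell,y)=\ell$, so $\ell=y$. By Lemma 2 and induction,

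$$M\big(w,\ (n(2^j-1))*y\big)=x_j\longrightarrow y.$$

If $(w,y)\sim(w,y')$ with $y'\in I$, then $(w,y)\equiv(w,y')$. Replacing one entry at a time gives $(w,k*y)\equiv(w,k*y')$ for every $k$. The displayed limit then forces $y=y'$. Hence $M$ is strictly increasing in each argument on $I$.

The Kolmogorov–Nagumo theorem now gives $M(u)=g^{-1}\big(\frac1{|u|}\sum_i g(u_i)\big)$ for profiles with all entries in $I$. By Minimal Equity, $g$ is midpoint concave. Being continuous, it is concave.

*Step 3: the ends of the band.* If $a=-\infty$, concavity and strict monotonicity give $g(x)\to-\infty$ as $x\to-\infty$. If $a$ is finite, then $a\in C$, so for fixed $y\in I$ we have $M(x,y)\to a$ as $x\downarrow a$. Since $2g(M(x,y))=g(x)+g(y)$, a finite limit of $g$ at $a$ would equal $g(y)$, which is impossible. So the limit is again $-\infty$.

Suppose $b$ is finite. By concavity, $g$ has a finite limit at $b$. Subtract a constant to make it zero. The formula for $M$ extends by continuity to entries in $(a,b]$.

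Let $x\in I$, $y>b$, and $t=M(x,y)$. Since $b\in C$,

$$(t,t,b)\equiv(x,y,b)\equiv(x,b,b)\prec3*b.$$

Hence $x\le t<b$ and $2g(t)=g(x)$. This means $t=M(x,b)$, so $(x,y)\equiv(x,b)$. In any profile with cell $I$, every entry above $b$ can therefore be lowered to $b$ without changing $M$. Taking $g_I=g$ completes the proof. ∎

Comparisons across sizes depend on whether some one-person profile is indifferent to some two-person profile.

**Lemma 4.** *If $J_1\cap J_2=\emptyset$, the SWO is size-first.*

Proof. One of the two intervals lies entirely above the other. Fix any $n$, $y$, and $t$.

If $J_2$ lies above $J_1$, then $(x,x)\trianglerighteq(y)$ for all $x$. For sufficiently low $x$, (F3) gives

$$(n+1)*t\succ\big((n-1)*y,x,x\big)\succcurlyeq n*y.$$

If $J_1$ lies above $J_2$, then $(x)\trianglerighteq(y,y)$ for all $x$. For sufficiently low $x$,

$$n*t\succ\big((n-1)*y,x\big)\succcurlyeq(n+1)*y.$$

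Every profile is indifferent to a constant profile of the same size. So larger populations are always better in the first case and always worse in the second. Lemma 3 covers equal sizes. ∎

**Lemma 5.** *If $J_1\cap J_2\ne\emptyset$, then $(c)\equiv k*c$ for all $c\in C$ and all $k$.*

Proof. Let $E_i=F_i^{-1}(J_1\cap J_2)$ for $i=1,2$. These are open intervals, and $\varphi=F_2^{-1}\circ F_1$ is an increasing homeomorphism from $E_1$ onto $E_2$. By Lemma 2(a), $(x)\equiv(\varphi(x),\varphi(x))$.

The supremum of $J_1\cap J_2$ equals that of $J_1$ or $J_2$, so at least one $E_i$ is unbounded above. Likewise, at least one is unbounded below.

Fix $c\in C$. By Lemma 3, for each $k\ge1$ the function $z\mapsto W(c,k*z)$ is strictly increasing on $(-\infty,c]$ and constant on $[c,\infty)$. For $x\in E_1$,

$$W(c,x)=W\big(c,\varphi(x),\varphi(x)\big).$$

The left side is constant on a right neighborhood of $x$ exactly when $x\ge c$. The right side has this property exactly when $\varphi(x)\ge c$. Hence

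$$x\ge c\iff\varphi(x)\ge c.$$

It follows that both $E_1$ and $E_2$ contain a point below $c$ and a point at or above $c$. So both contain $c$. The increasing map $\varphi$ takes $E_1\cap[c,\infty)$ onto $E_2\cap[c,\infty)$, and therefore $\varphi(c)=c$. Thus $(c)\equiv(c,c)$, and the lemma follows by induction. ∎

**Theorem 3.** *For a basic SWO satisfying Extended Continuity, the following are equivalent:*

1. *Two-Person Avoidance;*
2. *Avoidance of the Weak Sadistic Conclusion;*
3. *the SWO is piecewise utilitarian or size-first.*

Proof. Proposition 1 shows that statement 3 implies statement 2, which trivially implies statement 1. Assume statement 1. By Lemma 4, we may suppose $J_1\cap J_2\ne\emptyset$. I show that the SWO is piecewise utilitarian, using $C$ and the generators from Lemma 3.

*Different cells and threshold cells.* If $u$ has a higher cell than $v$, then $M(v)<M(u)$, and the interval $[M(v),M(u)]$ contains some $c\in C$. By Lemma 5,

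$$u\succcurlyeq|u|*c\sim|v|*c\succcurlyeq v,$$

and at least one comparison is strict. If both profiles have the same threshold $c$ as their cell, both are indifferent to $(c)$.

*A band $I=(a,b)$ with $b<\infty$.* Let $x\in I$. If $(x)\succ(x,b)$, continuity gives $(x)\succ(x',b)$ for some $x'\in I$ with $x'>x$. Adding $b$ and using Lemmas 5 and 3 yields

$$(x,b)\succcurlyeq(x',b,b)\equiv(x',b)\succ(x,b),$$

a contradiction. (Sakamoto's Lemma 3 uses a similar perturbation.) The case $(x)\prec(x,b)$ is excluded in the same way, with $x'<x$ and all comparisons reversed.

Thus $(x)\equiv(x,b)$ by Lemma 2(a). Adding individuals at level $b$ to a profile with cell $I$ therefore changes neither $W$ nor $G_I$. Any two such profiles can be brought to equal size, where Lemma 3 ranks them by $G_I$.

*A band $I=(a,\infty)$.* There are $x_0,y_0\in I$ with $(x_0)\sim(y_0,y_0)$. If $I=\mathbb R$, this is the assumption $J_1\cap J_2\neq\emptyset$. Otherwise it follows from $F_1(a)=F_2(a)$, since both functions are continuous and strictly increasing.

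Add a constant to $g=g_I$ so that $g(x_0)=2g(y_0)$. It remains a generator, and Lemma 3 is unaffected. I claim that for $x,y\in I$,

$$g(x)=2g(y)\ \Longrightarrow\ (x)\equiv(y,y).\tag{3}$$

If $(x)\succcurlyeq(y,y)$, Lemma 2(a) gives $(x,y_0,y_0)\trianglerighteq(y,y,x_0)$. These profiles have equal size, so $g(x)\ge2g(y)$. Similarly, $(y,y)\succcurlyeq(x)$ implies $g(x)\le2g(y)$. Now let $g(x)=2g(y)$. A strict preference in either direction would survive small changes of $x$ and contradict one of these implications. Hence $(x)\sim(y,y)$, and Lemma 2(a) gives (3).

Write $g(I)=(-\infty,\beta)$, where $\beta$ may be infinite, and take two profiles with cell $I$.

If $\beta\ge0$, then $g(x)/2\in g(I)$ for every $x\in I$. By (3), any individual in the smaller profile can be split into two. If $\beta<0$, then $2g(y)\in g(I)$ for every $y\in I$. Any two individuals in the larger profile can then be equalized by Lemma 2 and merged into one by (3).

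These operations preserve the cell, $W$, and $G_I$. After finitely many of them the sizes agree, and Lemma 3 ranks the profiles by $G_I$. ∎

Continuity is needed to pass from two-person additions to all additions. To see this, rank profiles by total well-being and break ties in favor of three-person profiles. This basic SWO satisfies Two-Person Avoidance. However, it ranks $(0,0,0)$ above $(0,0)$ and reverses that ranking when one individual is added to both.

The characterization lets us list all continuous solutions to the avoidance problems.

**Theorem 4.** *Let a basic SWO satisfy Extended Continuity and Two-Person Avoidance.*

*(a) It avoids both the repugnant and the sadistic conclusions if and only if it is piecewise utilitarian with $0\in C$.*

*(b) It avoids the weak repugnant conclusion and satisfies Weak Existence of Critical Levels if and only if it is piecewise utilitarian with $C\ne\emptyset$ and $g_I\le0$ for every band $I$.*

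Proof. A size-first SWO has no critical level. It also implies the sadistic conclusion, since it ranks either $(0,-1)$ above $(0,1,1)$ or $(0,-1,-1)$ above $(0,1)$. By Theorem 3, only piecewise utilitarian SWOs need be considered.

(a) Suppose $0\in C$. Every positive profile is better than every negative profile, so Proposition 1 excludes the sadistic conclusion. If $C$ has a positive element $c$, then $(c)\sim m*c$ for all $m$. Otherwise $(0,\infty)$ is a band whose generator is negative at some $\varepsilon>0$, and $(\varepsilon)\succcurlyeq m*\varepsilon$ for all $m$. In both cases the repugnant conclusion is avoided.

Suppose instead that $0$ lies in a band $I$ and that the sadistic conclusion is avoided. For small $\varepsilon>0$, we have $(0,m*\varepsilon)\succcurlyeq(0,-\varepsilon)$ for all $m$, which forces $g_I(\varepsilon)\ge0$. Hence $I$ is unbounded above and $g_I>0$ on $(0,\infty)$. The repugnant conclusion follows.

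(b) If some $g_I$ takes a positive value, then $I$ is unbounded above and $g_I(c)>0$ for some $c>0$. For large $m$, the profile $m*c$ then beats any given profile. If every $g_I\le0$, then $(c)\succcurlyeq m*c$ for all $m$ and $c$. So the weak repugnant conclusion is avoided exactly when every $g_I\le0$.

Assume this condition. If $C=\emptyset$, the only generator is strictly increasing on $\mathbb R$ and hence strictly negative, so there is no critical level. If $c\in C$, then $(c)\sim(c,c)$. ∎

Theorem 4(b) shows exactly how much of Strong Pareto must be surrendered in this class. There must be at least one threshold $c$, and gains above $c$ must be ignored whenever someone lives at or below $c$.

Maximin makes every level a threshold, but a single threshold is enough. Take $C=\{0\}$, with generators $x$ on $(-\infty,0)$ and $-1/x$ on $(0,\infty)$. The resulting SWO is represented by

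$$V(u)=\begin{cases}\sum_i\min\{u_i,0\}, & \text{if }\min u\le0,\\[4pt] \left(\sum_i 1/u_i\right)^{-1}, & \text{if }\min u>0.\end{cases}$$

It avoids all four undesirable conclusions. It satisfies Anonymity, Pigou-Dalton Transfer, Weak Pareto, Extended Continuity, and Weak Existence of Critical Levels. It also satisfies Strong Pareto within $U_{++}$ and within $U_{--}$. As Theorem 1 requires, it gives absolute priority to existing individuals.

If $-1/x$ is replaced by $\log x$, lives above level 1 become worth adding to any positive profile. The weak repugnant conclusion then returns, while the other three conclusions are still avoided.

# 4. Conclusion

For basic SWOs, the conflict between the two weak conclusions does not depend on continuity, critical levels, or large added groups. Once reversals are excluded for groups of one or two individuals, society must accept either the weak repugnant conclusion or absolute priority of existing individuals. With continuity, the orderings that exclude these reversals are exactly the piecewise utilitarian and size-first ones. Three issues remain.

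First, Theorems 1 and 2 cover discontinuous orderings, but I have not characterized them. The example after Theorem 3 shows that the size of the added groups then matters.

Second, some equity axiom is indispensable. Ranking profiles by their maximum satisfies Anonymity, Minimal Increasing, and Extended Continuity, and avoids both weak conclusions. Yet it ranks $(0,10)$ above $(1)$. It would be useful to know the weakest equity condition that preserves Theorem 1.

Third, the proofs use completeness. Social quasi-orderings can avoid the weak repugnant conclusion through incomparability, and they require a separate analysis.
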